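# SPLIT CFG: EXPONENTIAL CONTRACTION ACCURACY AND ITS LIMITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sampler with classifier-free guidance (CFG) must cross a log-noise horizon $L$ that grows as the noise floor falls. On ordered, commuting Gaussian pairs, fitted CFG is known to have log-relative contraction error at most $C(w)H$ for every $L$, where $H$ is the log step and $w$ is the guidance weight. We determine the best error attainable at this cost. Splitting the update into conditional and unconditional moves gives a sampler whose horizon-independent error is exponentially small in $1/H$. It needs no covariance information or ordering, and it converges to the guided flow for all Lipschitz denoisers. As $L\to\infty$ its error is $O(e^{-\pi^2/H})$, uniformly in $w$, and no deterministic algorithm improves on this by more than an absolute factor. For linear solvers, relative accuracy $\varepsilon$ costs $\Theta(w+L\log(1/\varepsilon))$ denoiser calls. Without commutativity, and for $w\ge1$, it costs $\Theta(wL^2+L\log(1/\varepsilon))$ calls, so horizon independence is then impossible. For fitted CFG itself, we reduce $C(w)$ from exponential in $w$ to the optimal $w^2/2+O(1+w)$.

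## 1 INTRODUCTION

Classifier-free guidance [8] with scale $g=1+w$ can contract a coordinate by many orders of magnitude. An absolute error bound says little about such a coordinate, so one compares the numerical and exact contraction factors by their ratio. Theorem 3 of [1] does this for *fitted CFG*, a modification of guided DDIM [12]. For centered Gaussian denoisers with ordered, commuting covariances and log steps at most $H\le1$, it bounds the logarithm of the ratio by
$$C(w)H,\qquad C(w)=1+2w+\tfrac12e^{g}(g^2+w^2).$$
The bound does not depend on the dimension, the spectra or the horizon. We ask how small such a bound can be at the same number of denoiser calls, and which hypotheses it needs.

The optimal error is exponentially small (Theorem 3). We apply the two denoisers in separate moves, each of which integrates one exponent exactly over a short interval of log-noise. Choosing these intervals well gives error $O(e^{-\pi^2/H})$ on long horizons, and a lower bound matches this up to an absolute constant. If the mesh is prescribed, two fitted weights per step still give an error smaller than every power of $H$ (Theorem 2). Table 1 lists the bounds.

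Ordering of the covariances can be dropped from both results. Commutativity cannot: already for ordered $2\times2$ covariances, every linear solver needs a number of calls quadratic in the horizon, and this rate is attained (Theorem 4).

Table 1: **Log-relative error on commuting pairs at the cost of fitted CFG**, $L\ge1$. In the last two rows each denoiser is called at most $L/H$ times.

| Solver | Noise levels | Error |
|---|---|---|
| Fitted CFG [1] | any mesh, $H\le1$ | $O(g^2e^{g}H)$ |
| Fitted CFG, Theorem 1 | any mesh | $\le\frac12(w+1)(w+2)H$ |
| Split update, Theorem 2 | any mesh, $gH$ small | $\le Cg\,e^{-c/\sqrt{gH}}$ |
| Interval sampler, Theorem 3 | chosen | $\le17e^{-2/H}$ if $gH\le1$; $\le17e^{-\pi^2/H}$ as $L\to\infty$ if $H\le1$ |
| Every solver, Theorem 3 | arbitrary | $\ge\frac\pi4e^{-\pi^2/H}$ as $L\to\infty$ |

## 2 The guided flow and split moves

**Setup and notation.** The noise level decreases from $\sigma_+$ to $\sigma_->0$. Put $L=\log(\sigma_+/\sigma_-)$, $t=\sigma^2$ and $t_\pm=\sigma_\pm^2$. The variable $\lambda=-\log\sigma$ runs over $I=[\lambda_0,\lambda_0+L]$. For $j\in\{\mathrm c,\mathrm u\}$, let $D_j$ be the conditional or unconditional denoiser and write $f_j(x,\lambda)=x-D_j(x,e^{-\lambda})$. For $w\ge0$, the guided flow is
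$$\frac{dX}{d\lambda}=-2\alpha_{\rm c}f_{\rm c}(X,\lambda)-2\alpha_{\rm u}f_{\rm u}(X,\lambda),\qquad \alpha_{\rm c}=\frac g2,\quad\alpha_{\rm u}=-\frac w2.\tag{1}$$
Its endpoint map is $T_{\rm ex}$. A mesh $\lambda_0<\dots<\lambda_K=\lambda_0+L$ has steps $h_n=\lambda_{n+1}-\lambda_n$, levels $\sigma_n=e^{-\lambda_n}$ and ratios $r_n=e^{-h_n}$. The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants.

**The Gaussian pair.** The law $\mathcal N(0,\Sigma_j)$ has denoiser $D_j=\Sigma_j(\Sigma_j+t)^{-1}x$. A pair is *ordered* if $0\preceq\Sigma_{\rm c}\preceq\Sigma_{\rm u}$. If the covariances commute, each common eigenvector has variances $(a,b)$. With $A=t/(a+t)$ and $B=t/(b+t)$, its exact factor is
$$T_{\rm ex}(a,b)=\exp\Big(-g\int_IA\,d\lambda+w\int_IB\,d\lambda\Big)=\Big(\frac{a+t_-}{a+t_+}\Big)^{g/2}\Big(\frac{b+t_+}{b+t_-}\Big)^{w/2}.\tag{2}$$

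**Solvers and cost.** A *call* is one evaluation of one denoiser, so a CFG step costs two calls. A *linear solver* makes each call at a positive noise level, on a linear combination of its input and earlier answers, and outputs such a combination. Its levels and scalar coefficients do not depend on the covariances. This is the oblivious score-span class of [2], with two oracles. It contains fitted CFG and the usual explicit Runge–Kutta, multistep and exponential integrators on fixed meshes.

On a commuting pair, a linear solver multiplies each coordinate by a factor $T(a,b)$. The quantity bounded in [1] is
$$\mathcal E(T)=\sup_{0\le a\le b}\Big|\log\frac{T(a,b)}{T_{\rm ex}(a,b)}\Big|.$$
A nonpositive factor counts as infinite error.

**The move that integrates an exponent.** For real $\tau$, the *move* $(j,\lambda,\tau)$ is the one-call map
$$x\mapsto x-(1-e^{-2\tau})f_j(x,\lambda).$$
We call $\lambda$ its *anchor*. On a Gaussian coordinate, a conditional move has factor
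$$\frac{a+te^{-2\tau}}{a+t}=\exp\Big(-2\int_\lambda^{\lambda+\tau}A\Big).\tag{3}$$
An unconditional move has the same factor with $b$ and $B$. No move reverses a coordinate. Comparing (2) and (3), the design problem is to approximate the constant density $\alpha_j$ on $I$ by a short sum of signed indicators of intervals.

## 3 Relative accuracy on commuting pairs

### 3.1 The constant of fitted CFG

Fitted CFG evaluates both denoisers at $(x_n,\sigma_n)$ and sets $x_{n+1}=D_{\rm c}+r_n(x_n-D_{\rm c})+(r_n^g-r_n)(D_{\rm u}-D_{\rm c})$. Its step factor is
$$G_n=(1-A_n)+r_nB_n+r_n^g(A_n-B_n).\tag{4}$$

**Theorem 1 (Quadratic guidance constant).** *For every $w\ge0$, every mesh with steps at most $H$, and $0\le a\le b$,*
$$-gH\le\log\frac{T_{\rm fit}(a,b)}{T_{\rm ex}(a,b)}\le\frac{2w^2+6w+1}{4}H.$$
*Hence $\mathcal E(T_{\rm fit})\le\frac12(w+1)(w+2)H$. Any bound $\mathcal E(T_{\rm fit})\le C(w)H$ valid on all meshes with $H\le1$ has $C(w)\ge\frac14\max\{1,\,2w^2+2w-1\}$.*

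The term $1/4$ comes from coordinates with $a=b$, where the two denoisers agree. Thus no other coefficient of $D_{\rm u}-D_{\rm c}$ can improve on first order on uniform meshes.

### 3.2 Fitting two weights on a prescribed mesh

We keep the noise levels and the number of calls, but make the two calls in sequence:
$$y_n=x_n-(1-r_n^{g_n})f_{\rm c}(x_n,\lambda_n),\qquad x_{n+1}=y_n-(1-r_n^{-w_n})f_{\rm u}(y_n,\lambda_n).\tag{5}$$

**Theorem 2 (Accuracy beyond every order on any mesh).** *There is an absolute constant $C_0$ with the following property. Let $L\ge1$, take any mesh with steps at most $H$, and let $m\ge1$ be an integer with $\gamma:=C_0gHm^2\le1/2$. There are weights, depending only on the mesh, $w$ and $m$, with*
$$|g_n-g|\le2\gamma g,\qquad|w_n-w|\le2\gamma w,$$
*for which (5) satisfies $|\log(T/T_{\rm ex})|\le Cg\,e^{-cm}$ for all $a,b\ge0$.*

The largest admissible $m$ gives the third row of Table 1. With $m=\lfloor H^{-1/3}\rfloor$, the weights tend uniformly to $g$ and $w$ as $H\to0$. The update is then consistent with (1) step by step, and its Gaussian error is $O_{w,p}(H^p)$ for every $p$.

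### 3.3 The optimal rate

We now choose the noise levels as well. Fix $n\ge1$. For each $j$, write $|\alpha_j|=m+\theta$ with $m$ an integer and $0\le\theta<1$.

If $\theta>0$, Appendix B.1 constructs disjoint intervals $[p_1,q_1],\dots,[p_n,q_n]$, in increasing order, whose union imitates the density $\theta$ on $I$. They depend only on $\theta$, $n$ and $I$, and come from a convex minimization in $2n$ variables. If $\theta=0$, take $p_i=q_i=\lambda_0+iL/(n+1)$.

Extend the lists by $p_i=\lambda_0$ for $i\le0$ and $q_i=\lambda_0+L$ for $i>n$. Each interval
$$[p_{k-m},\,q_k],\qquad k=1,\dots,n+m,\tag{6}$$
defines one move. An interval $[p,q]$ gives $(\mathrm c,p,q-p)$ if $j=\mathrm c$, and $(\mathrm u,q,p-q)$ if $j=\mathrm u$. The index shift supplies the integer part of the density with only $m$ extra calls. The *interval sampler* applies all these moves in order of their anchors, from high to low noise.

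Let $\nu=1$ if $w$ is an integer and $\nu=2$ otherwise. Write $\langle\alpha\rangle$ for the distance from $\alpha$ to $\mathbb Z$.

**Theorem 3 (Optimal horizon-independent relative accuracy).** *Let $w\ge0$ and $L>0$.*

*(a) The interval sampler calls each denoiser at most $n+\lfloor g/2\rfloor$ times. If $Z_n:=2\exp\big(-\pi^2n/(L+\log4)\big)<1$, then*
$$\Big|\log\frac{T(a,b)}{T_{\rm ex}(a,b)}\Big|\le4\nu\operatorname{artanh}Z_n\qquad\text{for all }a,b\ge0.$$

*(b) Fix $w$, $I$, an input, and any denoisers for which $f_{\rm c},f_{\rm u}$ are Lipschitz on $\mathbb R^d\times I$. The output of the interval sampler differs from that of (1) by $O(1/n)$.*

*(c) For either $j$, every linear solver that calls $D_j$ at most $N_j$ times satisfies*
$$\mathcal E(T)\ge\pi\langle\alpha_j\rangle\exp\Big(-\frac{\pi^2(N_j+|\alpha_j|+3/2)}{L}\Big).\tag{7}$$

In high dimension, (7) also holds for adaptive, nonlinear deterministic algorithms (Proposition 1 in Appendix B.4).

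**Corollary 1 (Equal-cost comparison).** *Let $\mathcal E^*$ be the infimum of $\mathcal E$ over linear solvers with at most $K$ calls to each denoiser, and put $H=L/K$. If $L\ge1$ and $H\le1/g$, then $\mathcal E^*\le17e^{-2/H}$. For every fixed $w\ge0$ and $H\le1$,*
$$\frac\pi4e^{-\pi^2/H}\le\liminf_{K\to\infty}\mathcal E^*\le\limsup_{K\to\infty}\mathcal E^*\le17e^{-\pi^2/H}.$$
*The interval sampler attains both upper bounds.*

For example, Table 5 of [1] reports log-relative error $3.96$ for fitted CFG on one coordinate with $w=8$, $L=12$ and $60$ steps. The same budget allows $n=56$. Part (a) then bounds the error on every coordinate by $10^{-17}$ in exact arithmetic.

## 4 Cost with and without commutativity

For general covariances we measure relative accuracy by
$$\|T_{\rm ex}^{-1}T-\mathrm{Id}\|_{\rm op}\le\varepsilon.\tag{8}$$
This says that each numerical output is the exact output for an input perturbed by a relative amount at most $\varepsilon$. For commuting pairs and $\varepsilon\le1/4$, (8) implies log-relative error at most $2\varepsilon$, and it follows from log-relative error at most $\varepsilon/2$.

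Let $N_{\rm com}$ be the least total number of calls with which a linear solver achieves (8) on all ordered commuting pairs. Define $N_{\rm ord}$ in the same way for all ordered pairs.

**Theorem 4 (Two cost regimes).** *Let $0<\varepsilon\le1/4$.*

*(a) For $w\ge0$ and $L\ge1$,*
$$N_{\rm com}\asymp w+L\log(1/\varepsilon).$$
*For fixed $w$, $N_{\rm com}\sim\nu\pi^{-2}L\log(1/\varepsilon)$ as $L\to\infty$ and $\varepsilon\to0$.*

*(b) For $w\ge1$ and $L\ge64$,*
$$N_{\rm ord}\asymp wL^2+L\log(1/\varepsilon).$$
*The upper bound needs no ordering, and the lower bound holds in dimension two. Moreover, for every $w>0$ and $L\ge\max\{64,\ 8+16w^{-1}\log(26/w)\}$,*
$$4N_{\rm ord}+7\ge\frac{\min\{w,1\}\,wL^2}{128\pi^2}.\tag{9}$$

A solver with a fixed average log step makes $O(L)$ calls. By (9), for any $w>0$ it eventually violates (8) as the floor falls, whatever its order.

The obstruction is that guidance maps a wide cone of inputs into a cone of width $e^{-cwL}$, and the numerical output must land in the narrow cone. A small off-diagonal covariance entry makes the cone's direction a non-rational function of the variance. Approximating that function to precision $e^{-cwL}$, over a range of variances of logarithmic length $cL$, requires degree of order $wL^2$ (Appendix C.3).

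## 5 Related work

The bound we improve is Theorem 3 of [1]. The fitted step also appears in [18]. Both papers obtain a quadratic constant in the special case $a=0$ on uniform meshes. Floor-uniform absolute accuracy of unguided samplers is studied in [17].

The closest results on optimal cost concern unguided Gaussians with condition number $\kappa$. Liu [10] treats smoothed scores as resolvents and applies rational approximation. Becker et al. [2] use Zolotarev approximants to obtain the optimal $\Theta(\log\kappa\,\log(\sqrt d/\varepsilon))$ count for oblivious score-span algorithms. After a change of variable, our rate at $w=0$ is essentially theirs. Our contribution is the guided problem: two denoisers with arbitrary exponents, consistency with the guided field, additive cost in $w$, prescribed meshes, and noncommuting pairs.

The approximation tools are classical. Lemma 1 is a form of the Markov moment problem [9]. Blaschke-product bounds for rational interpolants of Markov functions are developed in [3], following Ganelius and Braess; see [13] for fractional powers. Lemma 2 uses de la Vallée Poussin's alternation argument with geometric nodes, as in Newman's work. We prove both lemmas because we need constants that are uniform in the horizon.

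The iteration in Appendix A.2 is Graves's [6], and the adversary in Appendix B.4 follows Nemirovsky [11]. Splitting has been used for gradient-based guidance in [16]. High-degree polynomial integrators for diffusion sampling appear in [5].

## 6 Discussion and limitations

On the Gaussian model, the first-order error of fitted CFG comes from the form of its update. The same number of calls supports exponential accuracy, positive coordinate factors and convergence to the prescribed field. A uniform guarantee requires cost at least linear in the horizon for commuting pairs, and quadratic for general ordered pairs.

The exponential rates assume exact, centered Gaussian denoisers. For other denoisers we prove only consistency, and we make no claim about image quality. Our calls are sequential, whereas the two calls of a CFG step can be batched. We do not prove that the rate in Theorem 2 is optimal on prescribed meshes, or that (9) extends to nonlinear algorithms.

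## References

[1] Anonymous. Fitted CFG: Stabilization bands and contraction matching. Submission to ICLR 2027.

[2] C. Becker, T. Kargin, K. Hassibi, A. Ozdaglar, and P. A. Parrilo. Elliptic sampling: Optimal interpolant schedules for Gaussians and beyond. arXiv:2611.18542, 2026.

[3] B. Beckermann, J. Bisch, and R. Luce. On the rational approximation of Markov functions, with applications to the computation of Markov functions of Toeplitz matrices. arXiv:2106.05098, 2021.

[4] B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.*, 38, 2017. arXiv:1609.09494.

[5] K. Gatmiry, S. Chen, and A. Salim. High-accuracy and dimension-free sampling with diffusions. arXiv:2601.10708, 2026.

[6] L. M. Graves. Some mapping theorems. *Duke Math. J.*, 17, 1950.

[7] E. Hille, G. Szegő, and J. D. Tamarkin. On some generalizations of a theorem of A. Markoff. *Duke Math. J.*, 3, 1937.

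[8] J. Ho and T. Salimans. Classifier-free diffusion guidance. arXiv:2207.12598, 2022.

[9] M. G. Krein and A. A. Nudelman. *The Markov Moment Problem and Extremal Problems*. AMS, 1977.

[10] J. Liu. Smoothed score queries and the complexity of sampling. arXiv:2605.27769, 2026.

[11] A. S. Nemirovsky. Information-based complexity of linear operator equations. *J. Complexity*, 8, 1992.

[12] J. Song, C. Meng, and S. Ermon. Denoising diffusion implicit models. *ICLR*, 2021.

[13] H. Stahl. Best uniform rational approximation of $x^\alpha$ on $[0,1]$. arXiv:math/9301217, 1993.

[14] L. N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.

[15] E. Wachspress. *The ADI Model Problem*. Springer, 2013.

[16] S. Wizadwongsa and S. Suwajanakorn. Accelerating guided diffusion sampling with splitting numerical methods. *ICLR*, 2023.

[17] S. Zhang. Asymptotic preservation and uniform accuracy of diffusion and flow-matching samplers. arXiv:2607.04113, 2026.

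[18] S. Zhang. Guidance breaks the fitted operator: A terminal-fitted repair for classifier-free guidance. arXiv:2607.07665, 2026.

**Organization.** Appendix A proves Theorems 1 and 2. Appendix B proves Theorem 3, Corollary 1 and the extension to adaptive algorithms. Appendix C proves Theorem 4.

## A Proofs for prescribed meshes

### A.1 Proof of Theorem 1

*Lower estimate.* The factor (4) is a convex combination of $1,r_n,r_n^g$. Jensen's inequality gives $\log G_n\ge-h_n(gA_n-wB_n)$. The functions $A,B$ are nonincreasing in $\lambda$ with values in $[0,1]$. Hence $\sum h_nA_n\le\int_IA+H$ and $\sum h_nB_n\ge\int_IB$, which gives the bound $-gH$.

*Upper estimate.* Omitting the index $n$, expansion shows that
$$(1-A+r^gA)(1-B+r^{-w}B)-G=(1-A)B(r^{-w}-1)(1-r^g)\ge0.$$
Put $\alpha=g/2$ and $\beta=w/2$. By (3),
$$\log\frac{T_{\rm fit}}{T_{\rm ex}}\le2\Big[\alpha\int_IA-\sum_n\int_{\lambda_n}^{\lambda_n+\alpha h_n}A\Big]+2\Big[\sum_n\int_{\lambda_n-\beta h_n}^{\lambda_n}B-\beta\int_IB\Big].$$
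Both $A$ and $B$ are probability mixtures of the indicators $1_{\lambda<y}$ with $y\in(-\infty,\infty]$. It suffices to bound each bracket for such an indicator. Both vanish for $y=\infty$.

For the first bracket, put $\phi(\lambda)=\min\{\alpha,(y-\lambda)_+/H\}$, a nonincreasing function. The $n$th integral satisfies
$$\min\{\alpha h_n,(y-\lambda_n)_+\}\ge h_n\phi(\lambda_n)\ge\int_{\lambda_n}^{\lambda_{n+1}}\phi.$$
So the bracket is at most $\int_{\mathbb R}(\alpha1_{\lambda<y}-\phi)=\alpha^2H/2$.

For the second, put $\psi(\lambda)=(\beta-(\lambda-H-y)_+/H)_+$. The $n$th integral is $(\beta h_n-(\lambda_n-y)_+)_+\le\int_{\lambda_n}^{\lambda_{n+1}}\psi$. So the bracket is at most $\int_{\mathbb R}(\psi-\beta1_{\lambda<y})=\beta H+\beta^2H/2$. The total is $(\alpha^2+2\beta+\beta^2)H=(2w^2+6w+1)H/4$.

*Sharpness.* Fix $I,a,b$ and take a uniform mesh with step $h\to0$. Use $A'=-2A(1-A)$ and $B'=-2B(1-B)$ to expand (4) and the exact step factor. Their log ratio is
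$$\frac{h^2}2\Big[(w^2-1)A(1-A)+w(w+2)B(1-B)-2gwB(1-A)\Big]+O(h^3).$$
Thus $h^{-1}\log(T_{\rm fit}/T_{\rm ex})$ tends to half the integral of the bracket over $I$.

As $a/t_-$, $b/a$ and $t_+/b$ tend to infinity, the integrals of $A(1-A)$, $B(1-B)$ and $B(1-A)$ tend to $\frac12$, $\frac12$ and $0$. This gives $(2w^2+2w-1)/4$. For $a=b$ the bracket equals $-A(1-A)$, which gives $-1/4$. ∎

### A.2 Proof of Theorem 2

We use two classical facts.

- The $L^1$ Markov inequality [7] states that $\|P'\|_{L^1[-1,1]}\le Cm^2\|P\|_{L^1[-1,1]}$ if $\deg P\le m$. Consequently $\|P'\|_1+\|P\|_\infty\le C_1m^2\|P\|_1$ on every interval of length at least $1$, for an absolute $C_1\ge1$.
- By Bernstein's theorem [14, Chapter 8], a function analytic and bounded by $M$ on the complex $\pi/4$-neighborhood of an interval of length at most $4$ is within $CMe^{-cm}$ of a polynomial of degree $m$ on that interval.

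Take $C_0=6C_1$, so that $gH\le1/2$. Group consecutive mesh cells $J_n=[\lambda_n,\lambda_{n+1}]$ into blocks of length between $1$ and $3$. Fix a block $J$ and $\alpha\in\{\alpha_{\rm c},\alpha_{\rm u}\}$. Let $J^+$ be $J$ enlarged by $gH$ at each end. Sums over $n$ refer to the cells of $J$.

*A sampling inequality.* Let $\deg P\le m$. The two added pieces carry at most a fraction $2gHC_1m^2\le1/2$ of $\|P\|_{L^1(J^+)}$. Hence $\|P\|_{L^1(J^+)}\le2\|P\|_{L^1(J)}$. For any points with $|\xi_n-\lambda_n|\le gH$,
$$\sum_n\int_{J_n}|P-P(\xi_n)|\le\sum_nh_n\int_{\lambda_n-gH}^{\lambda_n+gH}|P'|\le3gH\|P'\|_{L^1(J^+)}\le\gamma\|P\|_{L^1(J)}.\tag{10}$$

*Matching moments.* We construct numbers $\theta_n$ for which the functional
$$\ell_\theta(P)=\alpha\int_JP-\sum_n\int_{\lambda_n}^{\lambda_n+\theta_nh_n}P$$
vanishes on polynomials of degree at most $m$. Give that space the $L^1(J)$ norm, and start from $\theta^0=0$. By Hahn–Banach, $\ell_{\theta^k}(P)=\int_JPu_k$ for some $u_k$ with $\|u_k\|_\infty=\|\ell_{\theta^k}\|$. Take $u_0=\alpha$, and set
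$$\theta_n^{k+1}=\theta_n^k+h_n^{-1}\int_{J_n}u_k.$$

Suppose $\|u_i\|_\infty\le|\alpha|\gamma^i$ for $i\le k$. Then $|\theta_n^k|$ and $|\theta_n^{k+1}|$ are at most $2|\alpha|\le g$. For each $P$, the mean value theorem gives points with $|\xi_n-\lambda_n|\le gH$ such that
$$\ell_{\theta^{k+1}}(P)=\sum_n\int_{J_n}(P-P(\xi_n))\,u_k.$$
By (10), $\|u_{k+1}\|_\infty\le|\alpha|\gamma^{k+1}$. The iterates therefore converge to a vector $\theta$ with $\ell_\theta=0$ and $|\theta_n-\alpha|\le2\gamma|\alpha|$. Put $g_n=2\theta_n$ when $\alpha=\alpha_{\rm c}$, and $w_n=-2\theta_n$ when $\alpha=\alpha_{\rm u}$.

*Summing over blocks.* By (3), the conditional moves of $J$ contribute $2\ell_\theta(A)$ to the log ratio. On continuous functions, $|\ell_\theta(F)|\le9|\alpha|\sup_{J^+}|F|$. If $a=0$, then $A=1$ and the contribution is zero.

Otherwise $A=(1+e^{2(\lambda-\lambda_*)})^{-1}$ for some real $\lambda_*$. On the strip $|\operatorname{Im}\lambda|\le\pi/4$ the exponential has nonnegative real part, so
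$$|A|\le\min\{1,e^{-2(\operatorname{Re}\lambda-\lambda_*)}\},\qquad|1-A|\le\min\{1,e^{2(\operatorname{Re}\lambda-\lambda_*)}\}.$$
Bernstein's theorem, applied on $J^+$ to $A$ or to $1-A$, gives
$$|\ell_\theta(A)|\le Cg\,e^{-cm}e^{-2\operatorname{dist}(\lambda_*,J)}.$$
The blocks have length at least $1$, so the last factor has a bounded sum over all blocks. The same argument applies to $B$. ∎

## B Interval approximation and the optimal rate

### B.1 Construction and upper bound

Integrals in $t$ are over $[t_-,t_+]$ unless stated otherwise. We identify subsets of this interval with their images in $I$.

**Lemma 1 (Replacing a density by intervals).** *Let $\rho:[t_-,t_+]\to(0,1)$ be measurable, let $a_1,\dots,a_{2n}\ge0$ be distinct, and put $\omega(t)=\prod_i(t+a_i)$. There is a monic polynomial $P$ of degree $2n$, with $2n$ simple zeros in $(t_-,t_+)$, such that for $S=\{P<0\}$ the function*
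$$E(a)=\int\frac{\rho(t)-1_S(t)}{a+t}\,dt$$
*vanishes at every $a_i$. Put $\zeta(a)=\sqrt{(a+t_-)/(a+t_+)}$. For complex $a\notin[-t_+,-t_-]$,*
$$|E(a)|\le4\operatorname{artanh}\prod_{i=1}^{2n}\Big|\frac{\zeta(a)-\zeta(a_i)}{\zeta(a)+\zeta(a_i)}\Big|.\tag{11}$$

*Proof.* Minimize the convex function $\int(\rho P_++(1-\rho)P_-)/\omega$ over monic $P$ of degree $2n$. It dominates a weighted $L^1$ norm of $P$, so a minimizer exists. Since $P\ne0$ almost everywhere, we may differentiate under the integral to get
$$\int(\rho-1_S)\frac Q\omega=0\qquad\text{whenever }\deg Q<2n.\tag{12}$$
The function $\rho-1_S$ has the sign of $P$. If $P$ had fewer than $2n$ sign changes in $(t_-,t_+)$, some $Q$ with the same signs would contradict (12). Taking $Q=\omega/(t+a_i)$ gives $E(a_i)=0$.

The map $\zeta$ sends the complement of $[-t_+,-t_-]$ in the Riemann sphere conformally onto the right half-plane. On that domain $E$ is analytic, and
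$$|\operatorname{Im}E(a)|\le\int\frac{|\operatorname{Im}a|}{|a+t|^2}\,dt<\pi.$$
So $\tanh(E/4)$ maps into the unit disc and vanishes at each $a_i$. By the Schwarz lemma, its modulus is at most the product in (11). Finally, $|\operatorname{artanh}z|\le\operatorname{artanh}|z|$. ∎

We use Zolotarev's theorem in the following form; see [15] for the nodes and [4, Section 3] for the estimate. There are distinct $\zeta_1,\dots,\zeta_{2n}\in(e^{-L},1)$ with
$$\max_{e^{-L}\le\zeta\le1}\ \prod_{i=1}^{2n}\frac{|\zeta-\zeta_i|}{\zeta+\zeta_i}\le2\exp\Big(-\frac{\pi^2n}{L+\log4}\Big)=Z_n.\tag{13}$$
For $0<\theta<1$, apply Lemma 1 with $\rho\equiv\theta$ and $\zeta(a_i)=\zeta_i$. The $n$ components of $S$, written in the variable $\lambda$, are the intervals $[p_i,q_i]$ of Section 3.3. For $\theta=0$, put $S=\emptyset$ and $E=0$.

*Proof of Theorem 3(a).* The call count follows from (6). The left endpoints in (6) are the $p_i$ together with $m$ copies of $\lambda_0$. The right endpoints are the $q_i$ together with $m$ copies of $\lambda_0+L$. Hence the indicators of these intervals sum to $m1_I+1_S$ almost everywhere.

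By (2) and (3), the conditional moves contribute $2\int_I(\theta-1_S)A\,d\lambda=E(a)$ to the log ratio. The unconditional moves contribute $-E(b)$, with their own $\theta$ and $S$. Exactly $\nu$ of the two values of $\theta$ are nonzero. Since $\zeta([0,\infty))=[e^{-L},1)$, the claim follows from (11) and (13). ∎

### B.2 Convergence for Lipschitz denoisers

*Proof of Theorem 3(b).* Constants in this proof may depend on the fixed data.

*Distribution of the intervals.* Let $\theta>0$ and $t_-<y<t_+$. The mean of $1/(a+t)$ over the circle $a=ye^{i\varphi}$ is $1_{t>y}/t$. The kernel is jointly integrable, so Fubini's theorem gives
$$\int_y^{t_+}(\theta-1_S)\frac{dt}t=\frac1{2\pi}\int_0^{2\pi}E(ye^{i\varphi})\,d\varphi.\tag{14}$$
On this circle we have
$$\operatorname{Re}\zeta\ge\frac{|\operatorname{Im}\zeta^2|}{2|\zeta|},\qquad\operatorname{Im}\zeta^2=\frac{(t_+-t_-)\operatorname{Im}a}{|a+t_+|^2},\qquad|\zeta|(1+|\zeta|)^2|a+t_+|^2\le16t_+^2.$$
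It follows that, for some $c_L>0$,
$$1-\Big|\frac{\zeta-\zeta_i}{\zeta+\zeta_i}\Big|^2=\frac{4\zeta_i\operatorname{Re}\zeta}{|\zeta+\zeta_i|^2}\ge\frac{e^{-L}(t_+-t_-)|\operatorname{Im}a|}{8t_+^2}\ge c_L|\sin\varphi|.$$
By (11), $|E|\le4\operatorname{artanh}e^{-c_Ln|\sin\varphi|}$. Since $\int_0^\infty\operatorname{artanh}e^{-s}\,ds<\infty$, the quantity (14) is $O(1/n)$ uniformly in $y$.

Thus every component of $S$ and of its complement has length $O(1/n)$, and so does every interval (6). For $\theta=0$ this last statement holds by construction. Each point of $I$ lies in a bounded number of the intervals (6). Therefore, uniformly for $\lambda\in I$,
$$\sum_{\text{moves of type }j\text{ with anchor}\le\lambda}\tau=\alpha_j(\lambda-\lambda_0)+O(1/n).\tag{15}$$

*Comparison with the flow.* List the moves in order as $(j_k,\lambda^k,\tau_k)$ for $1\le k\le N$, where $N=O(n)$. Put $\lambda^{N+1}=\lambda_0+L$, and let $x_k$ be the state after $k$ moves. The functions $F_j(\lambda)=f_j(X(\lambda),\lambda)$ are Lipschitz. Summation by parts with (15), together with $\sum\tau_k^2=O(1/n)$, gives
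$$X(\lambda^i)=x_0-\sum_{k<i}(1-e^{-2\tau_k})F_{j_k}(\lambda^k)+O(1/n).$$
The errors $e_i=\|x_{i-1}-X(\lambda^i)\|$ therefore satisfy $e_i\le O(1/n)\big(1+\sum_{k<i}e_k\big)$. The discrete Gronwall inequality gives $e_{N+1}=O(1/n)$. ∎

### B.3 The matching lower bound

**Lemma 2 (Limits of rational approximation).** *Let $J=[s_-,s_+]\subseteq[t_-,t_+]$ have positive length, and let $0\le a'<a''\le\infty$. For an integer $k\ge0$, put*
$$\zeta_J(a)=\sqrt{\frac{a+s_-}{a+s_+}},\qquad\ell=\log\frac{\zeta_J(a'')}{\zeta_J(a')},\qquad\mu=\pi\exp\Big(-\frac{\pi^2(2k+3)}{2\ell}\Big).$$
*There are $2k+3$ test points in $(a',a'')$, depending only on these data, with the following properties. Let $R=P_1/P_2$, where the $P_i$ are real polynomials of degree at most $k$ and $P_2>0$ at the test points. Write $M(a)=\int\rho(t)\,dt/(a+t)$.*

*(i) Suppose $0<\rho<1$, $\theta\le\rho\le1-\theta$ on $J$, and $R>0$ at the test points. Then $|\log R+M|\ge\theta\mu$ at some test point.*

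*(ii) Suppose $\rho$ is positive and bounded, and $\rho\ge\theta$ on $J$. Then $|R-M|\ge\theta\mu$ at some test point.*

*Proof.* Put $n=k+1$, $\Delta=\ell/(2n+1)$ and $z_s=\zeta_J(a'')e^{-s\Delta}$. Define nodes by $\zeta_J(a_i)=z_i$ for $1\le i\le2n$. Define test points by $\zeta_J(a)=z_{i+1/2}$ for $0\le i\le2n$. To prove (i), take $P,S,E$ from Lemma 1 with these nodes.

*Alternation.* At a test point $a$, set
$$\phi(t)=\frac{\omega(-a)P(t)}{P(-a)\,\omega(t)\,(a+t)}.$$
Then $1/(a+t)-\phi(t)=Q(t)/\omega(t)$ with $\deg Q<2n$. By (12), $E(a)=\int(\rho-1_S)\phi$. We have $P(-a)>0$, and $\rho-1_S$ has the sign of $P$. So $E(a)$ has the sign of $\omega(-a)$, which alternates along the test points. Moreover,
$$|E(a)|\ge\theta\int_J|\phi|.$$

*Size.* The function
$$\mathcal B=\frac{1-\zeta_J}{1+\zeta_J}\prod_{i=1}^{2n}\frac{z_i-\zeta_J}{z_i+\zeta_J}$$
is analytic off $-J$, bounded by $1$, and zero at infinity. Collapsing Cauchy's formula onto the cut gives $\mathcal B(x)=\int_Ju(t)\,dt/(x+t)$ with $|u|\le1/\pi$.

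Since $\mathcal B(a_i)=0$ and $Q/\omega$ is a combination of the functions $1/(a_i+t)$, we get $\mathcal B(a)=\int_Ju\phi$. Hence $|E(a)|\ge\pi\theta|\mathcal B(a)|$.

At a test point $\zeta_J(a)<z_0\le1$, so replacing $1$ by $z_0$ in the first factor of $\mathcal B$ can only decrease it. Therefore
$$|\mathcal B(a)|\ge\prod_{i\ge0}\tanh^2\frac{(i+\frac12)\Delta}2\ge\exp\Big(-\frac2\Delta\int_0^\infty\log\coth\frac x2\,dx\Big)=e^{-\pi^2/(2\Delta)}.$$
The second inequality is the midpoint inequality for the convex function $\log\coth(x/2)$, whose integral is $\pi^2/4$. Thus $|E|\ge\theta\mu$ at every test point.

*Counting zeros.* The function $R_S(a)=\exp(-\int_Sdt/(a+t))$ is a ratio of two polynomials of degree $n$ that are positive on $[0,\infty)$. It satisfies $\log R_S+M=E$. If (i) failed, $R_S-R$ would alternate strictly in sign at the $2n+1$ test points. So would its numerator, which has degree at most $n+k=2n-1$. This is impossible.

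For (ii), apply (i) to $s\rho$, $s\theta$ and $1-sR$ with small $s>0$. Divide by $s$ and let $s\to0$; the test points stay fixed. ∎

*Proof of Theorem 3(c).* By induction on the calls,
$$T(a,b)=\frac{P(a,b)}{\prod_{i\le N_{\rm c}}(a+t_i)\prod_{i\le N_{\rm u}}(b+t'_i)},\qquad\deg_aP\le N_{\rm c},\quad\deg_bP\le N_{\rm u},\tag{16}$$
where $t_i,t_i'>0$ are the squared noise levels. Write $|\alpha_j|=m+\theta'$ with $0\le\theta'<1$. We may assume $\theta'>0$ and $T>0$.

Use Lemma 2(i) with $\rho\equiv\theta'$, $\theta=\langle\alpha_j\rangle$, $J=[t_-,t_+]$, $(a',a'')=(0,\infty)$ and $k=N_j+m$. Then $\ell=L$. For $j=\mathrm c$, fix $b$ above all the test points and take
$$R(a)=T(a,b)\Big(\frac{b+t_-}{b+t_+}\Big)^{w/2}\Big(\frac{a+t_+}{a+t_-}\Big)^m.$$
For $j=\mathrm u$, fix $a=0$ and take
$$R(b)=\frac{e^{-gL}}{T(0,b)}\Big(\frac{b+t_+}{b+t_-}\Big)^m.$$
In both cases the test pairs are ordered and $|\log R+M|=|\log(T/T_{\rm ex})|$. This proves (7). ∎

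*Proof of Corollary 1.* Take $n=K-\lfloor g/2\rfloor$. If $L\ge1$ and $H\le1/g$, then $K\ge g$ and $n\ge K/2$. Hence $\pi^2n/(L+\log4)\ge2/H$. For fixed $w$ and $H$, this exponent tends to $\pi^2/H$ as $K\to\infty$. Both upper bounds follow from $8\operatorname{artanh}(2x)\le17x$ for $0\le x\le e^{-2}$.

Since $\alpha_{\rm c}+\alpha_{\rm u}=1/2$, some $j$ has $\langle\alpha_j\rangle\ge1/4$. Letting $K\to\infty$ in (7) for that $j$ gives the lower bound. ∎

### B.4 Adaptive algorithms

**Proposition 1.** *Consider a deterministic algorithm that makes at most $N$ calls, at most $N_j$ of them to $D_j$. Its queries, noise levels and output $y$ may be arbitrary functions of its input and earlier answers. Let $d\ge3N+g+4$ and $0\ne x\in\mathbb R^d$. There are an ordered commuting pair and a common eigenvector $v$, with $v^\top x\ne0$, such that on input $x$ the error $|\log(v^\top y/v^\top T_{\rm ex}x)|$ is at least the right side of (7).*

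*Proof.* The proof of (7) uses $d_0\le2N+g+3$ test pairs, which do not depend on the solver. Define diagonal model covariances with these pairs on the first $d_0$ coordinates and zeros on the rest.

We build an isometry $U$ from a growing subspace $V\subseteq\mathbb R^d$ into the model space. Initially $V=\operatorname{span}x$, and $Ux$ is a multiple of $e_1+\dots+e_{d_0}$. Each query $z$ is handled in two steps.

1. If $z\notin V$, add it to $V$. Map its unit component orthogonal to the old $V$ to an unused basis vector $e_i$ with $i>d_0$.
2. Compute the model answer $z'$ at $Uz$. If $z'\notin UV$, add to $V$ a unit vector of $V^\perp$, and map it to the unit component of $z'$ orthogonal to $UV$. Return $U^{-1}z'$.

Model answers lie in the first $d_0$ coordinates, so unused basis vectors remain orthogonal to $UV$. Treat the output as in step 1. In total at most $N+1\le d-d_0$ basis vectors are used.

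Extend $U$ to an orthogonal matrix. Run on the model covariances conjugated by $U^\top$, the algorithm produces exactly this transcript. By induction, the first $d_0$ coordinates of every vector in $UV$ are the values of one function of the form (16) at the test pairs. This applies to $Uy$, and the proof of (7) used only those values. ∎

## C Proof of Theorem 4

### C.1 Commuting pairs

*Upper bound.* Use Theorem 3(a) with $n=\lceil\pi^{-2}(L+\log4)\log(C/\varepsilon)\rceil$. A branch with $\theta=0$ has the same Gaussian factor as $m$ moves that each span $I$. With this replacement, the total number of calls is
$$\lfloor g/2\rfloor+\lfloor w/2\rfloor+\nu n=\lfloor w\rfloor+\nu n.$$
This gives both upper bounds in (a).

*Lower bound.* Suppose $N$ calls suffice, so that $\mathcal E\le2\varepsilon\le1/2$. First, $N\ge1$, because $T_{\rm ex}(a,a)$ ranges over $[e^{-L},1)$ and $e>5/3$.

Next let $b\to\infty$ in (16). The limit $R$ is a rational function of degree at most $N$ in $p=(a+t_-)/(a+t_+)\in[e^{-2L},1)$. It satisfies $|\log R-\frac g2\log p|\le1/2$.

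Let $\Lambda(F)$ be the mean of $F$ over $\log p\in[-1,0]$ minus its mean over $\log p\in[-2,-1]$. The function $z\mapsto\Lambda(\log|p-z|)$ is continuous on $\mathbb C$ and tends to zero at infinity, so it is bounded. Summing over the at most $2N$ zeros and poles of $R$ gives $g/2-1\le\Lambda(\log R)\le CN$. Hence $g\le CN$.

Finally, (7) gives, for each $j$ with $\langle\alpha_j\rangle>0$,
$$N_j+|\alpha_j|+\frac32\ge\frac L{\pi^2}\log\frac{\pi\langle\alpha_j\rangle}{2\varepsilon}.\tag{17}$$
Some $j$ has $\langle\alpha_j\rangle\ge1/4$, and $\log(\pi/(8\varepsilon))\ge0.3\log(1/\varepsilon)$ for $\varepsilon\le1/4$. Together with $g\le CN$, this gives $L\log(1/\varepsilon)\le CN$. Summing (17) over the $\nu$ noninteger branches gives the asymptotic constant. ∎

### C.2 General pairs: upper bound

In the variable $t$, the flow is
$$\frac{dX}{dt}=\mathcal M(t)X,\qquad\mathcal M(t)=\frac g2(\Sigma_{\rm c}+t)^{-1}-\frac w2(\Sigma_{\rm u}+t)^{-1}.\tag{18}$$
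For any positive semidefinite covariances, $\|\mathcal M(t)\|\le g/\operatorname{Re}t$ when $\operatorname{Re}t>0$.

Use $K=\lceil7L\rceil$ steps, each multiplying $t$ by $q=e^{-2L/K}\ge3/4$. On a step starting at $t_*$, put $t=t_*(1-z)$ and $V_j=t_*(\Sigma_j+t)^{-1}X$. Then $V_j=f_j(X+zV_j)$, where $f_j$ is evaluated at noise level $\sqrt{t_*}$. The Taylor coefficients in $z$ therefore satisfy
$$V_{j,k}=f_j(X_k+V_{j,k-1}),\qquad(k+1)X_{k+1}=-\alpha_{\rm c}V_{{\rm c},k}-\alpha_{\rm u}V_{{\rm u},k},\qquad V_{j,-1}=0.$$
A linear solver thus obtains the Taylor polynomial of degree $m$ with $2m$ calls.

The step propagator is analytic for $|z|<1$ and has norm at most $2^g$ for $|z|\le1/2$. By Cauchy's estimate, its truncation error at $z=1-q\le1/4$ is at most $2^{g-m}$. Each exact step map and its inverse have norm at most $q^{-g}$. Expanding the product of the steps gives
$$\|T_{\rm ex}^{-1}T-\mathrm{Id}\|\le e^{4gL}\big(\exp(K2^{g-m})-1\big).$$
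For $L\ge1$, this is at most $\varepsilon$ with $m=O(gL+\log(1/\varepsilon))$. The cost is $2Km=O(gL^2+L\log(1/\varepsilon))$. ∎

### C.3 Ordered pairs in dimension two: lower bound

Suppose a linear solver with $N$ calls satisfies (8) on all ordered $2\times2$ pairs. Rescale so that $t_-=1$ and $t_+=e^{2L}$. Put
$$v=\min\{w,1\},\qquad b=4e^{vL/8},\qquad\eta=\tfrac12e^{-wL/4},\qquad\delta=2\eta/g.$$
For $1<a<b$, take
$$\Sigma_{\rm c}=\begin{pmatrix}a&\delta\\\delta&a\end{pmatrix},\qquad\Sigma_{\rm u}=\begin{pmatrix}b'&0\\0&b\end{pmatrix}.$$
The pair is ordered for all large $b'$. As $b'\to\infty$, both $T$ and $T_{\rm ex}$ converge, and the limit of $T_{\rm ex}$ is invertible. So (8) holds in the limit, which we use from now on.

*The output direction.* By (8), $Te_2$ is the endpoint of an exact trajectory $X(t)$ with $\|X(t_+)-e_2\|\le1/4$. By (18), its slope $z=X_1/X_2$ satisfies
$$z'=\frac{wz}{2(b+t)}-\kappa(t)(1-z^2),\qquad\kappa(t)=\frac\eta{(a+t)^2-\delta^2}.$$
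At $z=\pm1$ the derivative has the sign of $z$. As $t$ decreases, the trajectory therefore stays in the cone $|X_1|\le X_2$, with $X_2>0$.

Let $W(t)=((b+1)/(b+t))^{w/2}$ and $W_+=W(t_+)$. Since $b+1\le e^L$, we have $W_+\le e^{-wL/2}=4\eta^2$. Variation of constants gives
$$W(t)z(t)=W_+z(t_+)+\int_t^{t_+}W\kappa\,(1-z^2).$$
Because $\kappa\le\eta/t^2$, we have $\int\kappa\le\eta$, and hence $Wz^2\le W|z|\le W_++\eta$. Put $F(a)=\int W(t)\,dt/(a+t)^2$. Using $\eta\le1/2$ and $\delta\le2\eta$,
$$|z(1)-\eta F(a)|\le W_++\eta(W_++\eta)+\eta\delta^2\le9\eta^2.\tag{19}$$
The three terms bound the initial slope, the factor $z^2$, and the $\delta^2$ in the denominator of $\kappa$.

*A rational approximant.* As functions of $a$, the entries of $Te_2$ have the positive common denominator $\prod_i((a+t_i)^2-\delta^2)$, with one factor for each conditional call. Their numerators have degree at most $2N$. So $z(1)$ is a ratio of polynomials of degree at most $2N$, whose denominator is positive on $(1,b)$.

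Put $\rho=-W'=wW/(2(b+t))$. Integration by parts gives
$$F(a)=\frac1{a+1}-\frac{W_+}{a+t_+}-\int\frac{\rho(t)\,dt}{a+t}.$$
By (19), the function
$$R(a)=\frac1{a+1}-\frac{W_+}{a+t_+}-\frac{z(1)}\eta$$
is within $9\eta\le5e^{-wL/4}$ of $\int\rho\,dt/(a+t)$ throughout $(1,b)$. It has degree at most $k=2N+2$ and a positive denominator there.

*The degree bound.* Apply Lemma 2(ii) with $J=[1,b]$ and $(a',a'')=(1,b)$. On $J$ we have $\rho\ge\theta:=w2^{-w/2}/(4b)$. Also
$$\ell=\tfrac12\log\frac{(b+1)^2}{4b}\ge\frac{vL}{16}.$$
The lemma gives
$$5e^{-wL/4}\ge\frac{\pi w}{16}\,2^{-w/2}e^{-vL/8}\exp\Big(-\frac{8\pi^2(4N+7)}{vL}\Big).$$
Taking logarithms and using $v\le w$,
$$\frac{8\pi^2(4N+7)}{vL}\ge\frac{wL}8-\frac w2-\log\frac{26}w\ge\frac{wL}{16},$$
where the last step is the hypothesis on $L$. This proves (9).

For $w\ge1$ that hypothesis reduces to $L\ge64$, and (9) with $N\ge1$ gives $wL^2\le CN$. The lower bound of Appendix C.1 uses only scalar pairs, so it also holds in dimension two and gives $L\log(1/\varepsilon)\le CN$. Together with Appendix C.2, this proves Theorem 4(b). ∎
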